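\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{hypo}[theo]{Hypotheses}
\newtheorem{remk}[theo]{Remark}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diverg}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\mathbf d}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ngrad}{\widehat{\nabla\varphi}}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}},ref={(\alph*)}}

\begin{document}

\title{Minimal-time mean field games as games of route choice}
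\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives short proofs of the two main theorems of Mazanti and Santambrogio on minimal-time mean field games. An agent is described by the route it takes, the timing along the route being determined by a scalar differential equation.

Existence of a Lagrangian equilibrium then reduces to a game with a fixed compact strategy set and a continuous cost. As in the original theorem, the state space is compact, its length distance is comparable to its metric, and the maximal speed is Lipschitz continuous and positive. If, in addition, the state space is the closure of a Euclidean open set and the maximal speed has a continuous spatial gradient, we show that every equilibrium solves the MFG system in that open set minus the target, with the original notion of normalized gradient. The proof linearizes the scalar equation and uses neither Pontryagin's principle nor semiconcavity.
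\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, describe Nash equilibria in populations so large that each individual reacts only to the distribution of the others. Mazanti and Santambrogio \cite{MS} proposed such a game for pedestrians. Every agent tries to reach a target $\Gamma$ as early as possible, and its speed at the point $x$ and time $t$ cannot exceed $K(m_t,x)$, where $m_t$ is the distribution of the crowd.

There are two main theorems in \cite{MS}. The first is the existence of a Lagrangian equilibrium, that is, a measure on trajectories which are optimal for the speed limit that the measure itself produces. The obstacle is that the set of admissible trajectories varies with the unknown measure. It is overcome in \cite{MS} by estimating the dependence of the value function $\varphi$ on that measure and deducing upper semicontinuity of the set of optimal trajectories.

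The second theorem says that $\varphi$ solves a Hamilton--Jacobi equation and that $m$ is transported by the field $-K\ngrad$, where the \emph{normalized gradient} $\ngrad$ is the common spatial direction of the supergradients of $\varphi$. Since $m_t$ may be singular, Rademacher's theorem does not show that this field exists where the agents are. The argument of \cite{MS} has four stages. A non-smooth Pontryagin principle shows that optimal trajectories are $\mathcal C^{1,1}$. A convolution structure of $K$ transfers this regularity to $(t,x)\mapsto K(m_t,x)$. A semiconcavity theorem for minimal-time functions then applies. Finally, reachable gradients are compared with optimal directions.

Several later works revisit these results. Dweik and Mazanti \cite{DM} allow exit costs and sharpen the semiconcavity theory. Sadeghi Arjmand and Mazanti \cite{SM1,SM2} dispense with semiconcavity and treat Lipschitz speeds, several populations, and state constraints in $\mathcal C^{1,1}$ domains. They still rely on Pontryagin's principle, and they define the normalized gradient differently, through directions of maximal descent. Their conclusion does not by itself give the one of \cite{MS}: for Lipschitz speeds the original normalized gradient may fail to exist (Section~\ref{SecExample}). Mazanti \cite{M} extends the existence theorem to exit costs on non-compact metric spaces, with $K$ only continuous in the measure.

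We prove (i) the existence theorem of \cite{MS} under its original hypotheses (Theorem~\ref{TheoExist}), and (ii) its theorem on the MFG system, with the original normalized gradient and under weaker hypotheses (Theorem~\ref{TheoSystem}). For (ii), we add to the hypotheses of (i) only that the state space is the closure of an open set $\Omega\subset\R^d$ and that $\nabla_xK$ is continuous. The system is obtained in $\Omega\setminus\Gamma$, which is all of $\Omega$ in the setting of \cite{MS}.

Both proofs rest on one equation. An agent who follows a path $\sigma$ at full speed passes through $\sigma(r)$ at the time $\theta(r)$ given by
\[
\dot\theta(r)=\frac{\abs{\dot\sigma}(r)}{k(\theta(r),\sigma(r))},\qquad k(t,x)=K(m_t,x).
\]
The available paths do not depend on the crowd, and the arrival time is continuous in all the data. Best responses therefore have a closed graph, with no need to study how $\varphi$ depends on the measure. Next, moving the starting point of an optimal path and linearizing the equation gives a supergradient of $\varphi$. Dynamic programming, applied one step forward and one step backward, forces every supergradient to point against the velocity. These two steps replace the four stages above, and they require no regularity theory for optimal trajectories.

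The ingredients have clear precedents. Taking routes as strategies is customary in dynamic traffic assignment on networks, see Meunier and Wagner \cite{MW}, and our fixed point argument is of the type used by Mas-Colell \cite{MC}. Computing an arrival time from a scalar equation along a spatial path is familiar from Fermat's principle in non-stationary spacetimes \cite{Fr}. The time changes of \cite[Section~4.1]{MS} amount to comparing two solutions of that equation, and the lower bound in \eqref{EqPsiTime} comes from there. Obtaining a supergradient from a linearized equation is the classical idea behind sensitivity relations \cite[Theorem~8.4.4]{CS}; the closest result to ours is \cite[Proposition~3.17]{DM}, on spatial supergradients for a $\mathcal C^{1,1}$ boundary. Testing supergradients forward and backward is classical as well \cite[Proposition~8.1.9]{CS}. Our contribution is to show that these elementary steps suffice. We do not recover the intermediate results of \cite{MS} that they bypass, such as semiconcavity or the continuity of $\ngrad$, which are not part of the two theorems.

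Sections~\ref{SecNotation} and~\ref{SecModel} fix the notation and the model. Section~\ref{SecOCP} treats a single agent facing a given speed limit. The two theorems are proved in Sections~\ref{SecExist} and~\ref{SecSystem}, and Section~\ref{SecExample} shows that the hypothesis on $\nabla_xK$ cannot simply be dropped.

\section{Notations and preliminary definitions}\label{SecNotation}

We write $\R_+=[0,\infty)$ and $\R_+^\ast=(0,\infty)$. For a metric space $Y$, the set $\mathcal P(Y)$ of Borel probability measures carries the weak topology. When $Y$ is compact, so is $\mathcal P(Y)$, and its topology is induced by the Wasserstein distance $W_1$. Given a compact metric space $(X,\dist)$, we let $\mathcal C_X=\mathcal C(\R_+,X)$, with locally uniform convergence, and $e_t(\gamma)=\gamma(t)$.

A Lipschitz curve $\beta:[t,T]\to X$ has a metric derivative $\abs{\dot\beta}$ almost everywhere. If its length $\ell=\int_t^T\abs{\dot\beta}$ is positive, then
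\begin{equation}\label{EqReparam}
\beta=\sigma\circ\lambda,\qquad \lambda(s)=\frac1\ell\int_t^s\abs{\dot\beta},
\end{equation}
where $\sigma:[0,1]\to X$ is $\ell$-Lipschitz and $\abs{\dot\sigma}=\ell$ almost everywhere \cite[Theorem~1.1.2 and Lemma~1.1.4]{AGS}.

\begin{defi}\label{DefNormGrad}
Let $w$ be a real function on a subset of $\R\times\R^d$. Its \emph{superdifferential} $D^+w(t,x)$ is the set of $(q,p)\in\R\times\R^d$ such that, within the domain of $w$,
\[
w(t+h,x+y)\le w(t,x)+qh+p\cdot y+o(\abs h+\abs y).
\]
Its \emph{subdifferential} is $D^-w=-D^+(-w)$. As in \cite{MS}, a unit vector $\omega$ is the \emph{normalized gradient} $\widehat{\nabla w}(t,x)$ if $D^+w(t,x)\ne\emptyset$ and every $(q,p)\in D^+w(t,x)$ satisfies $p\neq0$ and $p/\abs p=\omega$.
\end{defi}

Besides basic real analysis, including Gronwall's inequality and the Arzel\`a--Ascoli theorem, we use two classical results.

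\begin{theo}[Kakutani--Fan--Glicksberg \cite{Fan,Gl}]\label{TheoKFG}
Let $Y$ be a non-empty compact convex subset of a Hausdorff locally convex space. If $\Phi:Y\rightrightarrows Y$ has a closed graph and non-empty convex values, then $y\in\Phi(y)$ for some $y\in Y$.
\end{theo}

\begin{theo}[Federer--Morse \cite{FM}]\label{TheoFM}
A continuous surjection between compact metric spaces has a Borel right inverse.
\end{theo}

\section{The MFG model}\label{SecModel}

The data are a state space $X$, a target $\Gamma$, and a maximal speed $K$.

\begin{hypo}\label{Hypo}\mbox{}
\begin{enumerate}
\item\label{HCompact} $(X,\dist)$ is a compact metric space and $\Gamma$ is a non-empty closed subset of $X$.
\item\label{HLength} For some $D>0$, any two points $x,y\in X$ are joined in $X$ by a Lipschitz curve of length at most $D\dist(x,y)$.
\item\label{HLip} $K:\mathcal P(X)\times X\to[K_{\min},K_{\max}]\subset\R_+^\ast$ is $L_0$-Lipschitz for the distance $W_1+\dist$.
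\item\label{HEuclid} $X=\overline\Omega$ with the Euclidean distance, where $\Omega\subset\R^d$ is open, bounded, and non-empty.
\item\label{HGrad} $K$ extends to $\mathcal P(X)\times\R^d$ in such a way that $K(\mu,\cdot)$ is differentiable for every $\mu$ and $\nabla_xK$ is continuous.
\end{enumerate}
\end{hypo}

Hypotheses \ref{HCompact}--\ref{HLip} are in force throughout the paper. Under \ref{HEuclid}, we denote the open set $\Omega\setminus\Gamma$ by $O$.

\begin{defi}\label{DefOCP}
Let $k:\R_+\times X\to[K_{\min},K_{\max}]$ be continuous. A Lipschitz curve $\gamma$ in $X$, defined on an interval of $\R_+$, is \emph{admissible} if $\abs{\dot\gamma}(s)\le k(s,\gamma(s))$ for almost every $s$. The \emph{earliest arrival time} and the \emph{value function} are
\begin{align*}
\psi(t,x)&=\inf\{T\ge t\mid \gamma(t)=x\text{ and }\gamma(T)\in\Gamma\text{ for some admissible }\gamma\},\\
\varphi(t,x)&=\psi(t,x)-t.
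\end{align*}
An admissible curve $\gamma:\R_+\to X$ is \emph{optimal} for $(k,t,x)$ if it equals $x$ on $[0,t]$ and stays at one point of $\Gamma$ on $[\psi(t,x),\infty)$. We write $\psi_k$ when $k$ varies.
\end{defi}

\begin{defi}
For $Q\in\mathcal P(\mathcal C_X)$, set $k_Q(t,x)=K({e_t}_\#Q,x)$. We call $Q$ a \emph{(Lagrangian) equilibrium} with initial condition $m_0\in\mathcal P(X)$ if ${e_0}_\#Q=m_0$ and $Q$-almost every $\gamma$ is optimal for $(k_Q,0,\gamma(0))$.
\end{defi}

\begin{remk}\label{RemkCompare}
These definitions are equivalent to those of \cite{MS}, and \ref{HCompact}--\ref{HLip} are the hypotheses of \cite[Theorem~5.1]{MS}. In \cite[Theorem~6.1]{MS} one assumes \ref{HCompact}--\ref{HEuclid}, that $\Gamma=\partial\Omega$, a uniform exterior sphere condition, and that
\[
K(\mu,x)=g(E(\mu,x)),\qquad E(\mu,x)=\int_{\overline\Omega}\chi(x-y)\eta(y)\diff\mu(y),
\]
where $g,\chi,\eta$ are $\mathcal C^{1,1}$ and $\eta,\nabla\eta$ vanish on $\partial\Omega$. Then $O=\Omega$, and \ref{HGrad} holds because
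\[
\nabla_xK(\mu,x)=g'(E(\mu,x))\int_{\overline\Omega}\nabla\chi(x-y)\eta(y)\diff\mu(y).
\]
\end{remk}

Let $L=L_0\max\{1,K_{\max}\}$, and let $\mathcal K$ be the set of all $k:\R_+\times X\to[K_{\min},K_{\max}]$ such that
\[
\abs{k(t,x)-k(s,y)}\le L\bigl(\abs{t-s}+\dist(x,y)\bigr).
\]
This set is convex and compact for locally uniform convergence, which coincides on $\mathcal K$ with pointwise convergence. If $Q$ is concentrated on $K_{\max}$-Lipschitz curves, as every equilibrium is, then $W_1({e_t}_\#Q,{e_s}_\#Q)\le K_{\max}\abs{t-s}$, and so $k_Q\in\mathcal K$.

\section{The minimal-time optimal control problem}\label{SecOCP}

In this section $k$ always belongs to $\mathcal K$.

\subsection{Routes and the value function}

\begin{defi}
Set $M=D\diam(X)/K_{\min}$ and $\Lambda=K_{\max}M$. A \emph{route} is a pair $\rho=(\sigma,\ell)$, where $\ell\in[0,\Lambda]$ and $\sigma:[0,1]\to X$ is $\ell$-Lipschitz with $\sigma(1)\in\Gamma$. Its \emph{origin} is $\iota(\rho)=\sigma(0)$. Its \emph{clock}, for the departure time $t\ge0$, is the solution $\theta:[0,1]\to\R_+$ of
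\begin{equation}\label{EqClock}
\dot\theta(r)=\frac{\ell}{k(\theta(r),\sigma(r))},\qquad\theta(0)=t.
\end{equation}
Its \emph{arrival time} is $A_k(t,\rho)=\theta(1)$. Its \emph{trajectory} $\gamma_{k,t,\rho}$ is the unique $\gamma\in\mathcal C_X$ that satisfies $\gamma\circ\theta=\sigma$ and is constant on $[0,t]$ and on $[\theta(1),\infty)$.
\end{defi}

The set $\mathcal R$ of routes is a compact subset of $\mathcal C([0,1],X)\times[0,\Lambda]$ and does not depend on $k$. Trajectories of routes are admissible. Indeed, they are constant if $\ell=0$. If $\ell>0$, then $\theta$ is a $\mathcal C^1$ diffeomorphism onto its image and $\abs{\dot\gamma}\circ\theta=\abs{\dot\sigma}/\dot\theta\le k(\theta,\sigma)$ almost everywhere.

\begin{lemm}\label{LemmClock}
Both $A_k(t,\rho)$ and $\gamma_{k,t,\rho}$ are continuous functions of $(k,t,\rho)\in\mathcal K\times\R_+\times\mathcal R$. With $C=\Lambda L/K_{\min}^2$, one has
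\begin{equation}\label{EqATime}
e^{-C}h\le A_k(t+h,\rho)-A_k(t,\rho)\le e^{C}h\qquad\text{for }h\ge0.
\end{equation}
\end{lemm}

\begin{proof}
The right-hand side of \eqref{EqClock} is $C$-Lipschitz in $\theta$. The difference $\delta$ of two solutions thus satisfies $\abs{\dot\delta}\le C\abs\delta$, which gives \eqref{EqATime}. If $(k_n,t_n,\rho_n)\to(k,t,\rho)$, the right-hand sides converge locally uniformly, so the clocks converge uniformly by Gronwall's inequality. The trajectories are $K_{\max}$-Lipschitz, hence relatively compact, and each of their cluster points satisfies the conditions that define $\gamma_{k,t,\rho}$.
\end{proof}

The next proposition expresses that an agent gains nothing by slowing down.

\begin{prop}\label{PropRoutes}
For every $(t,x)\in\R_+\times X$,
\begin{equation}\label{EqRoutes}
\psi(t,x)=\min\{A_k(t,\rho)\mid\rho\in\mathcal R,\ \iota(\rho)=x\}.
\end{equation}
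The trajectory of any minimizer is optimal for $(k,t,x)$, and some minimizer satisfies $\abs{\dot\sigma}=\ell$ almost everywhere.
\end{prop}

\begin{proof}
Since trajectories of routes are admissible, $\psi(t,x)\le A_k(t,\rho)$ whenever $\iota(\rho)=x$. Conversely, let $\beta:[t,T]\to X$ be an admissible curve from $x$ to $\Gamma$ with $T\le t+M$. Such curves exist by Hypothesis~\ref{Hypo}\ref{HLength}, so they suffice to compute $\psi(t,x)$. The length $\ell$ of $\beta$ is at most $\Lambda$. We claim that some route from $x$ with $\abs{\dot\sigma}=\ell$ arrives no later than $T$.

If $\ell=0$, take the constant route. Otherwise write $\beta=\sigma\circ\lambda$ as in \eqref{EqReparam}, let $\theta$ be the clock of $(\sigma,\ell)$, and set $w(s)=\theta(\lambda(s))-s$. Then $w(t)=0$ and, almost everywhere,
\[
\dot w(s)=\frac{\abs{\dot\beta}(s)}{k(s+w(s),\beta(s))}-1
\le\frac{k(s,\beta(s))}{k(s+w(s),\beta(s))}-1\le\frac{L}{K_{\min}}\abs{w(s)}.
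\]
Gronwall's inequality for $\max\{w,0\}$ gives $w\le0$. Hence $\theta(1)\le T$, as claimed.

Thus $\psi(t,x)$ is the infimum of the arrival times, which is attained by compactness and Lemma~\ref{LemmClock}. The trajectory of a minimizer is optimal by Definition~\ref{DefOCP}. Applying the claim to it yields a minimizer with $\abs{\dot\sigma}=\ell$.
\end{proof}

\begin{coro}\label{CoroPsi}\mbox{}
\begin{enumerate}
\item\label{CoroDPP} The function $s\mapsto\psi(s,\gamma(s))$ is non-decreasing if $\gamma$ is admissible, and constant on $[t,\psi(t,x)]$ if $\gamma$ is optimal for $(k,t,x)$.
\item\label{CoroLip} The function $\psi$ is Lipschitz continuous, and
\begin{equation}\label{EqPsiTime}
e^{-C}h\le\psi(t+h,x)-\psi(t,x)\le e^Ch\qquad\text{for }h\ge0.
\end{equation}
\end{enumerate}
\end{coro}

\begin{proof}
Monotonicity holds because admissible curves can be concatenated. For an optimal curve, the function equals $\psi(t,x)$ at both ends of $[t,\psi(t,x)]$. This proves \ref{CoroDPP}. The bounds \eqref{EqPsiTime} follow from \eqref{EqATime} and \eqref{EqRoutes}. Finally, one can go from $x$ to $y$ in the time $h=D\dist(x,y)/K_{\min}$, so $\psi(t,x)\le\psi(t+h,y)\le\psi(t,y)+e^Ch$.
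\end{proof}

This is all that Section~\ref{SecExist} needs. In the rest of the present section we assume Hypothesis~\ref{Hypo}\ref{HEuclid}. Note that $D^\pm\psi=D^\pm\varphi+(1,0)$.

\subsection{Hamilton--Jacobi equation}

For completeness, we include the standard derivation of the equation.

\begin{prop}\label{PropHJ}
For every $(t,x)\in\R_+\times O$, one has $q\ge k(t,x)\abs p$ if $(q,p)\in D^+\psi(t,x)$, and $q\le k(t,x)\abs p$ if $(q,p)\in D^-\psi(t,x)$. In other words, $\varphi$ is a viscosity solution of $-\partial_t\varphi+k\abs{\nabla_x\varphi}-1=0$ on $\R_+\times O$.
\end{prop}

\begin{proof}
Let $(q,p)\in D^+\psi(t,x)$ and $\abs v<k(t,x)$. The curve $s\mapsto x+(s-t)v$ is admissible for a short time after $t$, so as $h\searrow0$,
\[
0\le\psi(t+h,x+hv)-\psi(t,x)\le(q+p\cdot v)h+o(h).
\]
Dividing by $h$ and taking the infimum over $v$ gives $q\ge k(t,x)\abs p$.

Let $(q,p)\in D^-\psi(t,x)$ and let $\gamma$ be optimal for $(k,t,x)$. We have $\psi(t,x)>t$ and $\abs{\gamma(t+h)-x}\le k(t,x)h+o(h)$, so
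\[
0=\psi(t+h,\gamma(t+h))-\psi(t,x)\ge\bigl(q-k(t,x)\abs p\bigr)h+o(h).\qedhere
\]
\end{proof}

\subsection{Normalized gradient and the optimal velocity}

We call $k\in\mathcal K$ \emph{regular} if it extends to $\R_+\times\R^d$ in such a way that each $k(t,\cdot)$ is differentiable and $\nabla_xk$ is continuous. No differentiability in time is assumed.

\begin{prop}\label{PropSuper}
If $k$ is regular, then $D^+\psi(t,x)\neq\emptyset$ for every $(t,x)\in\R_+^\ast\times O$.
\end{prop}

\begin{proof}
Take a minimizer $(\sigma,\ell)$ in \eqref{EqRoutes} with $\abs{\dot\sigma}=\ell$ almost everywhere, and let $\theta$ and $\gamma$ be its clock and trajectory. We have $\ell>0$ because $x\notin\Gamma$.

We first check that $k$ is differentiable, jointly in its two variables, at $(\theta(r),\sigma(r))$ for almost every $r$. The Lipschitz functions $\gamma$ and $s\mapsto k(s,\gamma(s))$ are both differentiable at almost every $s_0>0$. By continuity of $\nabla_xk$, as $(s,x')\to(s_0,\gamma(s_0))$,
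\[
k(s,x')=k(s,\gamma(s))+\nabla_xk(s_0,\gamma(s_0))\cdot(x'-\gamma(s))+o\bigl(\abs{s-s_0}+\abs{x'-\gamma(s_0)}\bigr).
\]
So $k$ is differentiable at $(s_0,\gamma(s_0))$ for each such $s_0$. The assertion follows since $\theta$ is bi-Lipschitz.

We now move the origin of the route. Choose $r_0\in(0,1)$ with $\sigma([0,r_0])\subset\Omega$, and set $\sigma_y(r)=\sigma(r)+\max\{1-r/r_0,0\}\,y$. For small $y\in\R^d$, this curve joins $x+y$ to $\Gamma$ within $X$, and $\ell/2\le\abs{\dot\sigma_y}\le2\ell$ almost everywhere. For small $z=(h,y)$, let $\theta_z$ solve
\[
\dot\theta_z(r)=F(r,\theta_z(r),y),\quad\theta_z(0)=t+h,\qquad\text{where }
F(r,s,y)=\frac{\abs{\dot\sigma_y(r)}}{k(s,\sigma_y(r))}.
\]
Outside a null set of values of $r$, the function $F$ lies between two positive constants, is measurable in $r$, and is Lipschitz in $(s,y)$ uniformly in $r$. Hence $\theta_z$ is well defined and bi-Lipschitz, and $\sigma_y\circ\theta_z^{-1}$ is admissible. Since $\theta_0=\theta$ and $\theta(1)=\psi(t,x)$, the difference $\delta_z=\theta_z-\theta$ satisfies
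\begin{equation}\label{EqUpper}
\psi(t+h,x+y)-\psi(t,x)\le\delta_z(1).
\end{equation}

By Gronwall's inequality, $\delta_z=\mathcal O(\abs z)$ uniformly on $[0,1]$. For almost every $r$, the function $F(r,\cdot,\cdot)$ is differentiable at $(\theta(r),0)$, by the differentiability of $k$ shown above and because $\dot\sigma(r)\ne0$. Its partial derivatives $a(r)\in\R$ and $b(r)\in\R^d$ are bounded and measurable in $r$. Thus
\[
\dot\delta_z=a\,\delta_z+b\cdot y+\varepsilon_z,\qquad\delta_z(0)=h,
\]
where $\varepsilon_z(r)/\abs z$ is uniformly bounded and tends to $0$ as $z\to0$ for almost every $r$. With $G(r)=\exp\int_r^1a$, variation of constants and dominated convergence give
\[
\delta_z(1)=G(0)\,h+\Bigl(\int_0^1G(r)b(r)\diff r\Bigr)\cdot y+o(\abs z).
\]
By \eqref{EqUpper}, the pair $\bigl(G(0),\int_0^1Gb\bigr)$ belongs to $D^+\psi(t,x)$.
\end{proof}

\begin{theo}\label{TheoVelocity}
Let $k$ be regular and let $\gamma$ be optimal for $(k,t_0,x_0)$. At every $t>t_0$ with $\gamma(t)\in O$, the normalized gradient $\ngrad(t,\gamma(t))$ exists, and
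\begin{equation}\label{EqVelocity}
\lim_{h\searrow0}\frac{\gamma(t)-\gamma(t-h)}{h}=-k(t,\gamma(t))\,\ngrad(t,\gamma(t)).
\end{equation}
\end{theo}

\begin{proof}
Put $x=\gamma(t)$. The quotients in \eqref{EqVelocity} are bounded. Let $v$ be any of their cluster points, so that $\abs v\le k(t,x)$. Let $(q,p)$ be any element of $D^+\psi(t,x)$, a set which is non-empty by Proposition~\ref{PropSuper}. The lower bound in \eqref{EqPsiTime} gives $q>0$. Since $x\notin\Gamma$, we have $t<\psi(t_0,x_0)$, and Corollary~\ref{CoroPsi}\ref{CoroDPP} gives
\[
0=\psi(t-h,\gamma(t-h))-\psi(t,x)\le-qh-p\cdot\bigl(\gamma(t)-\gamma(t-h)\bigr)+o(h).
\]
Hence $q\le-p\cdot v$. Together with Proposition~\ref{PropHJ}, this yields
\[
0<q\le-p\cdot v\le k(t,x)\abs p\le q.
\]
The last three inequalities are therefore equalities, so $p\ne0$ and $v=-k(t,x)\,p/\abs p$. As $v$ and $(q,p)$ were chosen independently of each other, there is only one cluster point $v$ and only one direction $p/\abs p$.
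\end{proof}

\section{Existence of equilibria}\label{SecExist}

The following statement is \cite[Theorem~5.1]{MS}.

\begin{theo}\label{TheoExist}
Under Hypotheses~\ref{Hypo}\ref{HCompact}--\ref{HLip}, every $m_0\in\mathcal P(X)$ is the initial condition of an equilibrium.
\end{theo}

\begin{proof}
The set $\mathcal M=\{P\in\mathcal P(\mathcal R)\mid\iota_\#P=m_0\}$ is convex and compact. For $(k,P)\in\mathcal K\times\mathcal M$, define
\[
J(k,P)=\int_{\mathcal R}A_k(0,\rho)\diff P(\rho),\qquad Q(k,P)=(\rho\mapsto\gamma_{k,0,\rho})_\#P.
\]

We first identify the minimizers of $J(k,\cdot)$. By \eqref{EqRoutes}, $J(k,P)\ge\int_X\psi_k(0,x)\diff m_0(x)$, with equality exactly when $P$ is concentrated on
\[
\mathcal R_k=\{\rho\in\mathcal R\mid A_k(0,\rho)=\psi_k(0,\iota(\rho))\}.
\]
This set is compact because $A_k$ and $\psi_k$ are continuous, and $\iota$ maps it onto $X$ by Proposition~\ref{PropRoutes}. The image of $m_0$ under a Borel right inverse (Theorem~\ref{TheoFM}) is an element of $\mathcal M$ concentrated on $\mathcal R_k$. So $\mathcal M\neq\emptyset$, and the minimizers of $J(k,\cdot)$ on $\mathcal M$ are precisely its elements concentrated on $\mathcal R_k$.

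Now define a set-valued map from $\mathcal K\times\mathcal M$ to itself by
\[
\Phi(k,P)=\{k_{Q(k,P)}\}\times\{P'\in\mathcal M\mid J(k,P')\le J(k,P'')\text{ for all }P''\in\mathcal M\}.
\]
Its values are non-empty and convex. If $f$ is a continuous real function on the compact set $\mathcal K\times\mathcal R$, then $\int f(k,\rho)\diff P(\rho)$ is continuous in $(k,P)$. By Lemma~\ref{LemmClock}, $J(k,P)$ and $Q(k,P)$ are thus continuous in $(k,P)$, and so is $k_{Q(k,P)}$, by continuity of $K$. The graph of $\Phi$ is therefore closed, and Theorem~\ref{TheoKFG} provides a fixed point $(k,P)$.

Let $Q=Q(k,P)$. Then ${e_0}_\#Q=m_0$, $k_Q=k$, and $P(\mathcal R_k)=1$. By Proposition~\ref{PropRoutes}, $Q$-almost every $\gamma$ is optimal for $(k_Q,0,\gamma(0))$.
\end{proof}

\section{The MFG system}\label{SecSystem}

By Remark~\ref{RemkCompare}, the next theorem contains \cite[Theorem~6.1]{MS}.

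\begin{theo}\label{TheoSystem}
Assume Hypotheses~\ref{Hypo}\ref{HCompact}--\ref{HGrad}. Let $Q$ be any equilibrium with initial condition $m_0$, let $m_t={e_t}_\#Q$, and let $\varphi$ be the value function for $k_Q$. Then, with $O=\Omega\setminus\Gamma$,
\begin{equation}\label{EqSystem}
\left\{
\begin{aligned}
&\partial_tm-\diverg\bigl(m\,K(m_t,x)\,\ngrad\bigr)=0&\quad&\text{in }\R_+^\ast\times O,\\
&-\partial_t\varphi+K(m_t,x)\abs{\nabla_x\varphi}-1=0&&\text{in }\R_+\times O,\\
&m|_{t=0}=m_0,\\
&\varphi=0&&\text{on }\R_+\times\Gamma.
\end{aligned}
\right.
\end{equation}
The first equation holds in the sense of distributions and the second in the viscosity sense. The normalized gradient exists and is Borel measurable on a Borel set $\Sigma\subset\R_+^\ast\times O$ such that, for every $t>0$, one has $(t,x)\in\Sigma$ for $m_t$-almost every $x\in O$.
\end{theo}

\begin{proof}
The function $k=k_Q$ belongs to $\mathcal K$. It is regular by Hypothesis~\ref{Hypo}\ref{HGrad}, since $t\mapsto m_t$ is continuous. The second line of \eqref{EqSystem} is Proposition~\ref{PropHJ}, and the last two hold by definition.

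By inner regularity, $Q$ is concentrated on a $\sigma$-compact set $S$ of curves $\gamma$ that are optimal for $(k,0,\gamma(0))$. The set $Z=\{(t,\gamma)\in\R_+^\ast\times S\mid\gamma(t)\in O\}$ is open in $\R_+^\ast\times S$, hence a countable union of compact sets $Z_n$. Let $\pi(t,\gamma)=(t,\gamma(t))$ and $\Sigma=\pi(Z)$. Then $\Sigma$ is $\sigma$-compact, it has the full measure property in the statement because $Q(S)=1$, and $\ngrad$ exists on it by Theorem~\ref{TheoVelocity}.

Apply Theorem~\ref{TheoFM} to each map $\pi:Z_n\to\pi(Z_n)$, and use at $(t,x)\in\Sigma$ the first $n$ with $(t,x)\in\pi(Z_n)$. This gives a Borel choice of $\gamma^{t,x}\in S$ with $\gamma^{t,x}(t)=x$. By \eqref{EqVelocity},
\[
\ngrad(t,x)=\lim_{j\to\infty}\frac{\gamma^{t,x}(t-t/j)-x}{k(t,x)\,t/j},
\]
so $\ngrad$ is Borel on $\Sigma$. In the integrals below we replace it by $0$ outside $\Sigma$.

Let $\xi\in\mathcal C_{\mathrm c}^\infty(\R_+^\ast\times O)$ and $\gamma\in S$. The function $t\mapsto\xi(t,\gamma(t))$ is Lipschitz with compact support in $\R_+^\ast$, so its derivative has integral zero. By \eqref{EqVelocity}, this reads
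\[
\int_0^\infty\bigl(\partial_t\xi-k\,\nabla_x\xi\cdot\ngrad\bigr)(t,\gamma(t))\diff t=0.
\]
Integrating with respect to $Q$ and using Fubini's theorem, we obtain
\[
\int_0^\infty\!\!\int_O\bigl(\partial_t\xi-K(m_t,x)\,\nabla_x\xi\cdot\ngrad\bigr)\diff m_t(x)\diff t=0,
\]
which is the first line of \eqref{EqSystem}.
\end{proof}

\begin{remk}
When $\Gamma$ does not contain $\partial\Omega$, agents may travel along the wall $\partial\Omega\setminus\Gamma$. Theorem~\ref{TheoSystem} makes no assertion there. Boundary conditions on a $\mathcal C^{1,1}$ wall are studied in \cite{SM2}.
\end{remk}

\section{An example}\label{SecExample}

We show that Theorem~\ref{TheoSystem} fails without Hypothesis~\ref{Hypo}\ref{HGrad}. Take
\[
\Omega=(0,1),\qquad\Gamma=\{0,1\},\qquad K(\mu,x)=1-\frac12\int_{[0,1]}\abs{x-y}\diff\mu(y),
\]
so that \ref{HCompact}--\ref{HEuclid} hold with $\frac12\le K\le1$. Let $\gamma(t)=\min\{\frac34+t,1\}$ and $Q=\delta_\gamma$. Then $k_Q(t,x)=1-\frac12\abs{x-\gamma(t)}$. The curve $\gamma$ is admissible and goes to the nearest exit at speed $1$, so $Q$ is an equilibrium.

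Fix $t\in(0,\frac14)$. From $\gamma(t)+y$ with $y$ small, reaching $0$ takes a time at least $\frac34$, while $1$ can be reached in a time at most $\frac12$. By comparison for scalar differential equations, it is optimal to move right at full speed. The offset $w$ from $\gamma$ then solves $\dot w=-\frac12\abs w$ with $w(t)=y$, until one of the two curves reaches $1$. The other curve covers the remaining distance at speed $1+\mathcal O(\abs y)$. With $\alpha=\frac12(\frac14-t)>0$, it follows that
\[
\psi(t,\gamma(t)+y)=
\begin{cases}
\frac14-e^{-\alpha}y+o(\abs y),&y\ge0,\\
\frac14-e^{\alpha}y+o(\abs y),&y\le0.
\end{cases}
\]
Any $(q,p)\in D^+\psi(t,\gamma(t))$ would satisfy $-e^{-\alpha}\le p\le-e^{\alpha}$, which is impossible. Hence, for every $t\in(0,\frac14)$, the normalized gradient of Definition~\ref{DefNormGrad} does not exist at the point carrying all of $m_t$.

\end{document}
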